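# An Elementary Proof of the Minimization–Maximization Dichotomy in Multi-Objective Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a dichotomy of Glaßer, Reitwießner, Schmitz, and Witek for NP optimization problems with a fixed number $k$ of objectives with values in $\mathbb N$.

If all objectives are minimized, a polynomial-time $\delta$-approximation for weighted sums yields a polynomial-time $k\delta(1+\varepsilon)$-approximation of the Pareto set. The same holds for every weighted norm, with another constant in place of $k$. For each $k\ge2$ there is a maximization problem whose weighted sums can be optimized exactly in polynomial time, but whose Pareto set has no polynomial-time constant-factor approximation, unless P = NP.

The first half comes from one chain of inequalities, which also covers zero values and non-monotone norms. The second half needs only the NP-completeness of SAT, where the original proof uses the PCP theorem. The same construction shows that, for rational $\delta$, the factor $k\delta$ cannot be lowered in all objectives at once, unless P = NP.

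## 1 Introduction

A schedule may be judged by its duration and by its energy use, and improving one often worsens the other. The solutions that cannot be improved in any objective without a loss in another form the *Pareto set*. This set can be exponentially large, so one usually asks for a small set that matches every solution up to a given factor. Papadimitriou and Yannakakis [PY00] showed that for a fixed number of objectives, polynomially many solutions suffice for the factor $1+\varepsilon$.

A common way to search for such solutions is to optimize weighted sums of the objectives. Glaßer, Reitwießner, Schmitz, and Witek [GRSW10] proved that this gives a constant-factor guarantee for minimization, and that for maximization no general guarantee is possible unless P = NP. We take this dichotomy as their main theorem and restate it as Theorem 3.1. Their classification of exact solution notions is not treated here.

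Both halves have been revisited. For minimization, Büsing et al. [BGMS12] obtain the translation through reference point methods. Bazgan et al. [BRTV22, Proposition 3.1] and Bachtler [Bac26, Lemma 4.4] give very short arguments for weighted sums of positive objectives. Helfrich et al. [HHRT23] study the optimal solutions of general scalarizations, again for positive objectives.

For maximization, [BGMS12, Observation 5.1] notes that weighted-sum queries cannot reveal whether the point $(1,1)$ is present, and [BRTV22, HHRT23] bound the quality of the solutions that scalarizations return. These results restrict a method, whereas the dichotomy excludes every polynomial-time algorithm. Halffmann et al. [HRTW17] also prove an impossibility result under P ≠ NP. We have not been able to consult their construction and claim no priority over it.

Our contribution has three parts.

*Minimization* (Section 3.1): We use the reciprocal weights of [GRSW10] and a grid as in [PY00]. The original analysis passes through two lemmas on norms, each with its own constant, and treats monotone norms separately. We compare with the maximum norm once, which removes both lemmas and the case distinction. For sums of positive objectives, the resulting estimate is the known one from [BRTV22]. The gain is that the general case takes no longer.

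*Maximization* (Section 3.2): This is the main simplification. The original proof hides a clique instance behind solutions on the coordinate axes and then invokes the inapproximability of clique, and hence the PCP theorem. We keep the geometry and observe that no gap theorem is needed, because the ratio between the values $1$ and $0$ is already infinite. It is enough to place the satisfying assignments of a formula at $(1,\dots,1)$. Encoding NP sets in multi-objective problems is a known technique, used for the exact solution notions by Fleszar et al. [FGL+11].

*Optimality* (Section 3.3): Read as a minimization problem, the same construction shows that for rational $\delta$ no polynomial-time translation beats $k\delta$ in all objectives, unless P = NP. For $\delta=1$, the corresponding bound on optimal solutions of weighted sums is due to [BRTV22].

## 2 Preliminaries

We use the model of [GRSW10]. Fix $k\ge1$. A *$k$-objective problem* assigns to each instance $x$ a set $S^x$ of solutions, and to each $s\in S^x$ a value $f(s)\in\mathbb N^k$, which may depend on $x$. Solutions have polynomial length, membership in $S^x$ is decidable in polynomial time, and $f$ is computable in polynomial time. Hence all $f_i(s)$ are less than $2^{q(|x|)}$ for some polynomial $q$. We write $(S,f,\le)$ if all objectives are minimized and $(S,f,\ge)$ if all are maximized.

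Vectors are compared componentwise, $\omega\cdot y$ is the componentwise product, and $e_i$ is the $i$-th unit vector. Let $\alpha\in[1,\infty)^k$. A solution $s$ *weakly $\alpha$-dominates* $v\in\mathbb N^k$ if $f(s)\le\alpha\cdot v$ in a minimization problem, or $\alpha\cdot f(s)\ge v$ in a maximization problem. For $\alpha=(1,\dots,1)$ we omit $\alpha$. A number $\gamma$ in place of $\alpha$ stands for $(\gamma,\dots,\gamma)$.

For a problem $\mathcal O$ we consider the following tasks.

**$\mathrm E^\alpha$-$\mathcal O$: Approximating every solution**
Input: instance $x$
Output: a subset of $S^x$ that contains, for each $t\in S^x$, a solution weakly $\alpha$-dominating $f(t)$

**$\mathrm D^\alpha$-$\mathcal O$: Approximating a target**
Input: instance $x$, target $v\in\mathbb N^k$
Output: a solution that weakly $\alpha$-dominates $v$, or a correct report that no solution weakly dominates $v$

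**$\mathrm W$-$\mathcal O$: Optimizing a weighted sum**
Input: instance $x$, weights $\omega\in\mathbb N^k$
Output: a solution that optimizes $\sum_i\omega_if_i(s)$, or a correct report that $S^x=\emptyset$

**$\mathrm W^\delta_{\|\cdot\|}$-$\mathcal O$: Approximating a weighted norm** (for minimization and $\delta\ge1$)
Input: instance $x$, weights $\omega\in\mathbb N^k$
Output: a solution $s$ with $\|\omega\cdot f(s)\|\le\delta\|\omega\cdot f(t)\|$ for all $t\in S^x$, or a correct report that $S^x=\emptyset$

For the 1-norm, the last task concerns weighted sums and is written $\mathrm W^\delta$-$\mathcal O$. We write $\mathcal F\le^{\mathrm p}_{\mathrm T}\mathcal G$ if a polynomial-time oracle machine solves $\mathcal F$, whichever valid answers to $\mathcal G$ it receives.

Rescaling a norm does not change $\mathrm W^\delta_{\|\cdot\|}$-$\mathcal O$. Since all norms on $\mathbb R^k$ are equivalent, we may therefore assume that for some $c\ge1$,

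$$\|y\|_\infty\le\|y\|\le c\,\|y\|_\infty\qquad\text{for all }y\in\mathbb R^k.\tag{1}$$

One can take $c=k$ for the 1-norm, $c=k^{1/p}$ for the $p$-norm, and $c=1$ for the maximum norm.

Call a real number $\gamma$ *comparable* if $a\le\gamma b$ can be decided in polynomial time for $a,b\in\mathbb N$. All algebraic numbers are comparable. The proof of [GRSW10, Proposition 5.5] assumes this property of its approximation factor, and we need it for the same test. It can always be arranged by increasing $c$ by an arbitrarily small amount.

## 3 Scalar versus Pareto Approximation

The following theorem is the dichotomy. Its first part corresponds to Proposition 5.5 and Corollary 5.6 of [GRSW10], combined with their Theorem 5.1, and has the same constants for sums, $p$-norms, and the maximum norm. Its second part is the impossibility result of their Section 5.4, which they prove for $k=2$.

**Theorem 3.1.**

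1. *Let $\mathcal O=(S,f,\le)$ be a $k$-objective problem, let $\|\cdot\|$ satisfy (1), let $\delta\ge1$, and put $\gamma=c\delta$.*

   (a) *If $\gamma$ is comparable, then $\mathrm D^\gamma\text{-}\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta_{\|\cdot\|}\text{-}\mathcal O$, with a single query.*

   (b) *If $\mathrm W^\delta_{\|\cdot\|}$-$\mathcal O$ is polynomial-time solvable, then for $\varepsilon>0$ the task $\mathrm E^{\gamma(1+\varepsilon)}$-$\mathcal O$ is solvable in time polynomial in $|x|+1/\varepsilon$.*

2. *For every $k\ge2$ there is a $k$-objective problem $\mathcal O=(S,f,\ge)$ such that $\mathrm W$-$\mathcal O$ is polynomial-time solvable, but there is no $\alpha$ for which $\mathrm D^\alpha$-$\mathcal O$ or $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable, unless* P = NP.

### 3.1 Translation for Minimization

Assume the setting of Theorem 3.1.1 and fix an integer $N>\gamma$. For a target $v\in\mathbb N^k$ let

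$$u_i=\max(Nv_i,1),\qquad U=u_1\cdots u_k,\qquad \omega_i=U/u_i .$$

These weights are positive integers, computable from $v$ in polynomial time. By *the query for $v$* we mean the call to $\mathrm W^\delta_{\|\cdot\|}$-$\mathcal O$ on $(x,\omega)$.

**Lemma 3.2.** *If some $t\in S^x$ has $f(t)\le v$, then the query for $v$ returns a solution $s$ with $f(s)\le\gamma v$.*

*Proof.* Since $S^x\ne\emptyset$, a solution $s$ is returned. For all $j$ we have $\omega_jf_j(t)\le\omega_jv_j\le U/N$. So by (1), for every $i$,

$$\omega_if_i(s)\ \le\ \|\omega\cdot f(s)\|\ \le\ \delta\,\|\omega\cdot f(t)\|\ \le\ \gamma\,\|\omega\cdot f(t)\|_\infty\ \le\ \gamma U/N .$$

Thus $f_i(s)\le\gamma u_i/N$. If $v_i>0$, this bound equals $\gamma v_i$. If $v_i=0$, it is less than $1$, which forces $f_i(s)=0$. $\square$

*Proof of Theorem 3.1.1.* (a) Ask the query for $v$. If it returns a solution $s$ with $f(s)\le\gamma v$, output $s$. Otherwise report that no solution weakly dominates $v$, which is correct by Lemma 3.2.

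(b) Let $r=\lceil1/\varepsilon\rceil$, let $q=q(|x|)$, and consider the floating-point numbers

$$G=\{m2^j\mid 0\le m\le2r,\ 0\le j\le q\}.$$

Ask the query for every $v\in G^k$ and output all solutions returned. There are at most $((2r+1)(q+1))^k$ queries, each of polynomial length.

Every integer $0\le a<2^q$ can be rounded up to some $g\in G$ with $g\le(1+\varepsilon)a$. Indeed, take the least $j\ge0$ with $a\le2r2^j$ and let $g=\lceil a/2^j\rceil2^j$. Either $j=0$ and $g=a$, or $g-a<2^j<a/r$.

So for each $t\in S^x$ there is a $v\in G^k$ with $f(t)\le v\le(1+\varepsilon)f(t)$. By Lemma 3.2, the output contains a solution $s$ with $f(s)\le\gamma v\le\gamma(1+\varepsilon)f(t)$. $\square$

The same grid gives the converse, and hence the equivalence of [GRSW10, Corollary 5.10].

**Corollary 3.3.** *Let $\mathcal O=(S,f,\le)$ and let $\|\cdot\|$ be any norm. Then $\mathrm W^\delta_{\|\cdot\|}$-$\mathcal O$ is polynomial-time solvable for some $\delta$ if and only if $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable for some $\alpha$.*

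*Proof.* For the forward direction, increase $c$ until $c\delta$ is an integer and apply Theorem 3.1.1(a).

Conversely, let $A=\max_i\alpha_i$ and solve $\mathrm D^\alpha$-$\mathcal O$ on all targets in $G^k$, with $\varepsilon=1$. For each $t\in S^x$, some returned solution has value at most $2Af(t)$. If no solution is returned, then $S^x=\emptyset$. Otherwise output a returned solution $s$ with least $\|\omega\cdot f(s)\|_\infty$. For all $t\in S^x$,

$$\|\omega\cdot f(s)\|\le c\|\omega\cdot f(s)\|_\infty\le2Ac\|\omega\cdot f(t)\|_\infty\le2Ac\|\omega\cdot f(t)\|.\qquad\square$$

### 3.2 No Translation for Maximization

We use only the NP-completeness of satisfiability for Boolean formulas [Coo71].

**Definition 3.4** (Axes Problem). Let $a,b$ be positive integers. An instance of $k$-$\mathrm{AXES}(a,b)$ is a Boolean formula $\varphi$. Its solutions are of two disjoint kinds:

- the indices $i\in\{1,\dots,k\}$, with value $ae_i$;
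- the satisfying assignments of $\varphi$, with value $(b,\dots,b)$.

With either direction of optimization, this is a $k$-objective problem.

**Lemma 3.5.** *Let $\mathcal O=k\text{-}\mathrm{AXES}(a,b)$, minimized or maximized, and suppose that no index weakly $\alpha$-dominates $(b,\dots,b)$. If $\mathrm D^\alpha$-$\mathcal O$ or $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable, then* P = NP.

*Proof.* Run the algorithm on $\varphi$, with target $(b,\dots,b)$ in the case of $\mathrm D^\alpha$-$\mathcal O$. If $\varphi$ is satisfiable, the output must contain a solution that weakly $\alpha$-dominates $(b,\dots,b)$, and this can only be an assignment. If $\varphi$ is unsatisfiable, the output contains no assignment. This decides SAT. $\square$

*Proof of Theorem 3.1.2.* Maximize $k$-$\mathrm{AXES}(k,1)$. An index $i$ with largest weight solves the weighted-sum task, because $k\omega_i\ge k\omega_j$ for all $j$ and $k\omega_i\ge\sum_j\omega_j$. Since $k\ge2$, every index has a zero objective, so it does not weakly $\alpha$-dominate $(1,\dots,1)$ for any $\alpha$. Apply Lemma 3.5. $\square$

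This completes the proof of Theorem 3.1. We add two comments on the choice of example.

First, the example in [GRSW10, Proposition 5.12] is a two-objective clique problem. It consists of an $n$-node graph with node labels $(1,1)$ and two isolated nodes labeled $(2n+1,0)$ and $(0,2n+1)$. Any constant-factor approximation of its Pareto set contains a constant-factor approximation of a maximum clique of the graph, since the isolated nodes have a zero objective. Conversely, such a clique and the two isolated nodes approximate the Pareto set. The hardness of that particular example is therefore equivalent to the constant-factor inapproximability of clique [ALM+92]. We do not reprove that result. The proof above shows that the dichotomy does not depend on it.

Second, the solutions on the axes need not be planted. Given positive integers $a_1,\dots,a_n$ with sum $T$, let every $I\subseteq\{1,\dots,n\}$ be a solution, and maximize

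$$f(I)=\Big(\Big\lfloor\tfrac2T\textstyle\sum_{i\in I}a_i\Big\rfloor,\ \Big\lfloor\tfrac2T\sum_{i\notin I}a_i\Big\rfloor\Big).$$

Since $f_1+f_2\le2$, the full set or the empty set optimizes any given weighted sum. Both objectives are positive exactly when $\sum_{i\in I}a_i=T/2$, and deciding whether such an $I$ exists is NP-complete [Kar72]. The argument of Lemma 3.5 thus gives a second example for $k=2$.

### 3.3 Optimality of the Factor for Weighted Sums

For weighted sums, Theorem 3.1.1 has $\gamma=k\delta$. Minimizing the axes problem gives a matching lower bound.

**Proposition 3.6.** *For every $k\ge1$ and every rational $\delta\ge1$ there is a $k$-objective problem $\mathcal O=(S,f,\le)$ with the following properties.*

1. *$\mathrm W^\delta$-$\mathcal O$ is polynomial-time solvable.*
2. *If $\alpha_i<k\delta$ for all $i$, then neither $\mathrm D^\alpha$-$\mathcal O$ nor $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable, unless* P = NP.

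*Proof.* Choose positive integers $a,b$ with $a=k\delta b$ and minimize $k$-$\mathrm{AXES}(a,b)$.

1. Output an index $i$ with smallest weight. Then $a\omega_i\le a\omega_j$ for all $j$, and $a\omega_i\le\delta\sum_j b\omega_j$.
2. The $i$-th objective of index $i$ is $a>\alpha_ib$, so Lemma 3.5 applies. $\square$

**Further research:** For $\mathrm E^\alpha$-$\mathcal O$, the results above do not settle the factor $k\delta$ itself. Proposition 3.6 also says nothing about vectors $\alpha$ that are below $k\delta$ in some objectives and above it in others. Trade-offs of this kind are studied in [HRTW17, BRTV22].
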